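# Inferring Relational Invariants of Inductively Defined Parameterized Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems of finite-state components whose architectures are generated by inductive definitions. We ask whether every instance has an inductive invariant, from a fixed abstract domain, that proves a given WSκS safety property. We settle the decidability of this question for every domain, over a finite set of at least two values, that contains equality and is closed under conjunction, projection and renaming. For rendez-vous and non-blocking broadcast, the question is decidable if and only if the domain has a Mal'tsev polymorphism. For architectures with paths of bounded length, it is decidable if and only if the domain has a cube polymorphism, even with blocking broadcast. When both blocking broadcast and unbounded paths are allowed, it is undecidable for all these domains. In the decidable cases, one computable WSκS formula defines the strongest invariants of all instances.

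## 1 Introduction

A safety proof for a distributed system usually consists of an inductive invariant. An automatic prover looks for it in a class of assertions chosen in advance, called an *abstract domain*. A single finite-state system has finitely many candidate invariants. A parameterized system has infinitely many instances, and the choice of the domain determines whether the search can be carried out at all.

Bozga and Iosif [4] specify architectures by inductive definitions. They show that two kinds of structural invariants, traps and 1-invariants, can be expressed for all instances at once in the decidable logic WSκS (see also [3,6]), and they leave broadcast as future work. For systems whose configurations are words, the approach extends to any class of constraints that a finite automaton can interpret [10,12]. Other work decides safety itself, by restricting the components [5] or the depth of a tree topology [11].

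These invariant methods rely on two features: a constraint fits in a few monadic variables, and it is inductive by itself. Classical relational domains have neither feature. A system of linear equations or a 2-CNF formula may relate arbitrary components and need quadratically many bits, and its conjuncts may be inductive only together. Deciding whether a domain contains a suitable invariant is known as the Monniaux problem [13]. It has been studied for individual domains, such as polyhedra [19], affine equalities [21] and fragments of first-order logic [20].

In this paper, we solve this problem for inductively defined systems and all *relational clones* over a finite set. These are the domains that contain equality and are closed under conjunction, projection and renaming. The answer depends on the *polymorphisms* of the domain, which are the operations that preserve all its relations. Each entry below is necessary and sufficient for decidability (Theorem 1).

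| Communication | Definitions with bounded paths | All definitions |
|---|---|---|
| rendez-vous | cube polymorphism | Mal'tsev polymorphism |
| with non-blocking broadcast | cube polymorphism | Mal'tsev polymorphism |
| with blocking broadcast | cube polymorphism | no domain |

As an illustration, consider a pipeline whose stages are all attached to a controller $h$:

$$\begin{aligned}
\mathit{Fan}() &\leftarrow \nu h\,\nu y\,.\,\langle \mathit{ctl}(h,y)\rangle(\mathit{Rest}(h,y)) &&(1)\\
\mathit{Rest}(h,x) &\leftarrow \nu y\,.\,\langle \mathit{next}(x,y)+\mathit{ctl}(h,y)\rangle(\mathit{Rest}(h,y)) &&(2)\\
\mathit{Rest}(h,x) &\leftarrow \langle\rangle() &&(3)
\end{aligned}$$

Rule (1) creates the controller and the first stage, rule (2) appends a stage, and rule (3) stops. Suppose that each stage holds a bit $b_i$, initially zero. Neighbours can flip their bits together, and the controller can reset all bits by a broadcast. The equation $\sum_i b_i\equiv 0 \pmod 2$ proves that the number of bits set is never exactly one. If instead the stages pass a single token, then mutual exclusion is proved by the clauses $\neg b_i\vee\neg b_j$.

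Linear equations are preserved by the Mal'tsev operation $a-b+c$. Hence the existence of proofs of the first kind is decidable, for all inductive definitions and non-blocking protocols. The existence of 2-CNF proofs is undecidable, on every inductively defined family with unbounded paths.

Our decidability proofs show that the *strongest* invariant in the domain has a monadic description, even though most members of the domain may have none. For Mal'tsev domains, this invariant carries a bounded amount of information across each cut of the rewriting tree, like a network invariant [24]. For cube domains, it counts identical components only up to a threshold and a modulus. The algebraic notions come from the study of constraint satisfaction and of algebras with few subpowers [2,7,16].

## 2 Protocols and Architectures

We use a variant of the language of [4] that keeps the shape of a system separate from its transitions and adds broadcast. Let $\mathcal L$ be a finite set of *labels* with positive arities. An *architecture* consists of a finite non-empty set $V$ of *components* and a set of *connectors* $c(v_1,\dots,v_n)$, where $c\in\mathcal L$ has arity $n$ and the *participants* $v_i\in V$ are distinct. In the *graph* of the architecture, two components are adjacent if they share a connector.

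**Definition 1.** A *protocol* over a finite set $Q$ of local states is a finite set of transitions of two kinds.

1. A *rendez-vous* $(c,a,b)$, with $a,b\in Q^n$, moves the participants of one connector $c(v_1,\dots,v_n)$ from the states $a$ to the states $b$.
2. A *broadcast* $(c,a,b,f)$ has a binary label $c$, states $a,b\in Q$ and a partial function $f:Q\rightharpoonup Q$. It moves one *sender* $v$ from $a$ to $b$. At the same time, every *receiver* $u$, meaning that $c(v,u)$ is a connector, moves from its state $q$ to $f(q)$. It is enabled only if $f$ is defined on the states of all receivers.

All other components keep their states. The protocol is *non-blocking* if each $f$ is total, and a *rendez-vous protocol* if it has no broadcasts.

A protocol defines a *step* relation $z\to z'$ on the set $Q^V$ of *configurations*. A set of configurations is *inductive* if it is closed under steps. We write $z|_D$ for the restriction of $z$ to $D\subseteq V$, and likewise $R|_D$ for a set $R$ of configurations.

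A *rewriting system* $\mathcal R$ is a finite set of rules

$$P(x_1,\dots,x_n)\leftarrow \nu y_1\dots\nu y_m\,.\,\langle c_1(\bar u_1)+\dots+c_h(\bar u_h)\rangle\big(P_1(\bar v_1),\dots,P_\ell(\bar v_\ell)\big),$$

where each tuple $\bar u_i,\bar v_i$ consists of distinct variables among the *parameters* $x_j$ and the *bound variables* $y_j$. There is a start predicate of arity zero, whose rules bind at least one variable.

A *rewriting tree* is a finite tree labeled by rules, with a start rule at the root. A node $w$ labeled as above has children $w_1,\dots,w_\ell$, labeled by rules for $P_1,\dots,P_\ell$. Each node creates one component for each bound variable, passes components to its children as parameters, and creates the listed connectors. The resulting architecture is an *instance* of $\mathcal R$.

**Definition 2.** $\mathcal R$ is *shallow* if the simple paths in the graphs of its instances have bounded length, and *deep* otherwise.

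Stars and hierarchies of fixed height are shallow. Pipelines, rings and binary trees are deep.

## 3 Domains of Invariants

Let $A$ be a finite set with $|A|\ge2$. From now on, a local state is a tuple of *registers* over $A$, so $Q=A^r$, where $r\ge1$ depends on the protocol. A set of configurations is then a relation on $A$.

**Definition 3.** A *domain* is a set $\mathcal D$ of finitary relations on $A$ that contains every relation definable from its members and equality by conjunction and existential quantification. For a configuration $x$, the *strongest invariant* $\mathit{Inv}(x)$ is the least inductive member of $\mathcal D$ that contains $x$.

The set $\mathit{Inv}(x)$ exists, because $\mathcal D$ contains $Q^V$ and is closed under intersection.

Operations on $A$ act coordinatewise on states and configurations. A *polymorphism* of $\mathcal D$ is an operation under which every member of $\mathcal D$ is closed. We use three kinds of operations, defined by identities that hold for all $a,b,e\in A$.

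- A *Mal'tsev* operation satisfies $\mu(a,a,b)=\mu(b,a,a)=b$.
- A *$k$-cube* operation, for $k\ge2$, has one argument for each non-empty $S\subseteq[1,k]$. For each $i\in[1,k]$, it returns $b$ when the arguments with $i\in S$ equal $a$ and the others equal $b$.
- An *$(i,k-i)$-parallelogram* operation, for $0<i<k$, has arity $k+3$. Let $t_j\in A^k$ have $e$ in position $j$ and $b$ elsewhere. The operation maps $(a,a,b,t_j)$ to $b$ for $j\le i$, and $(b,a,a,t_j)$ to $b$ for $j>i$.

All of them are *idempotent*, that is, $f(a,\dots,a)=a$. Up to the order of its arguments, a Mal'tsev operation is a 2-cube operation. A *cube* operation is a $k$-cube operation for some $k$. We rely on the following known results.

**Proposition 1.** Let $\mathcal D$ be a domain.

1. [15] A non-empty relation belongs to $\mathcal D$ iff it is closed under all polymorphisms. Thus the least member of $\mathcal D$ containing $z_1,\dots,z_s$ consists of the tuples $f(z_1,\dots,z_s)$, for polymorphisms $f$.
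2. ([2,16], see [8, Theorem 2.1]) If $\mathcal D$ has a $k$-cube polymorphism, it has an $(i,k-i)$-parallelogram polymorphism for each $0<i<k$.
3. [1, Corollary 6.4] If $\mathcal D$ has a cube polymorphism, it is generated by one relation. By point 1, membership in $\mathcal D$ is then decidable.
4. [18] If all polymorphisms of $\mathcal D$ are idempotent and none is a cube operation, there are sets $\emptyset\ne B_1\subsetneq B\subseteq A$ such that $B^n\setminus(B\setminus B_1)^n\in\mathcal D$ for all $n\ge1$.

*Example 1.* Trap invariants fall within a Mal'tsev domain. Take $A=Q$, and let $\mathcal D$ consist of the relations closed under the *discriminator*, which maps $(a,b,c)$ to $c$ if $a=b$ and to $a$ otherwise. This is a Mal'tsev operation, and $\mathcal D$ contains all Cartesian products.

Suppose that a trap of a rendez-vous protocol is marked initially, but not in a bad configuration $y$. The configurations that do not mark the trap form a Cartesian product, which contains $y$ and is closed under reversed steps. Hence, for the reversed protocol, $\mathit{Inv}(y)$ excludes the initial configuration. ∎

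## 4 The Parametric Inference Problem

The logic WSκS is monadic second-order logic over the infinite κ-ary tree, with quantification over finite sets. It is decidable [23]. As in [4], a tuple $\mathbf U$ of set variables, constrained by a formula $\mathit{RTree}(\mathbf U)$, encodes a rewriting tree. Any labeling of its nodes or components by a finite set, such as a configuration, is another tuple of set variables. The participants of a connector are definable by following the passing of parameters. Thus one can compute a formula $\mathit{Step}(\mathbf U,\mathbf X,\mathbf Y)$ for the step relation.

**Definition 4.** The *inference problem* for a fixed domain $\mathcal D$ takes as input a rewriting system, a protocol, and WSκS formulae $\mathit{Src}$ and $\mathit{Tgt}$ defining *source* and *target* configurations. It asks whether, in every instance and for every source $x$, some inductive member of $\mathcal D$ contains $x$ and no target.

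Usually each instance has one source, its initial configuration, and the targets are the errors. In Example 1 these roles are exchanged. No uniformity is required of the invariants of different instances.

We say that $\mathit{Inv}$ is *effectively definable* if one can compute a formula $\mathit{Inv}(\mathbf U,\mathbf X,\mathbf Y)$ expressing $y\in\mathit{Inv}(x)$. The inference problem is then decidable, because its answer is positive iff the following formula is unsatisfiable:

$$\mathit{RTree}(\mathbf U)\wedge\mathit{Src}(\mathbf U,\mathbf X)\wedge\mathit{Inv}(\mathbf U,\mathbf X,\mathbf Y)\wedge\mathit{Tgt}(\mathbf U,\mathbf Y).\qquad(4)$$

### 4.1 Mal'tsev Domains

In this subsection, $\mathcal D$ has a Mal'tsev polymorphism $\mu$ and the protocol is non-blocking. Fix a rewriting tree and a configuration $x$, and let $I=\mathit{Inv}(x)$.

A node $w$ splits the components into three sets. Those created in the subtree of $w$ form $\mathit{In}(w)$, the parameters of $w$ form the *boundary* $\mathit{Bd}(w)$, and the rest form $\mathit{Out}(w)$. No connector meets both $\mathit{In}(w)$ and $\mathit{Out}(w)$. Hence every step leaves $\mathit{Out}(w)$ unchanged, or leaves $\mathit{In}(w)$ unchanged, or is a broadcast sent from $\mathit{Bd}(w)$.

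We write configurations as triples $(i,\beta,o)$ according to this split. For members of $I$, define

$$(i,\beta,o)\sim_w(i',\beta',o')\iff \beta=\beta'\text{ and }(i',\beta,o)\in I.$$

**Lemma 1.** The relation $\sim_w$ is an equivalence on $I$ and belongs to $\mathcal D$. Two members of $I$ that differ only on $\mathit{In}(w)$, or only on $\mathit{Out}(w)$, are equivalent.

*Proof.* If $I$ contains $(i,\beta,o)$, $(i',\beta,o)$ and $(i',\beta,o')$, it contains their image $(i,\beta,o')$ under $\mu$. This gives symmetry and transitivity. The other claims follow from the definition. ∎

The next lemma shows that the classes have representatives determined by boundedly many components.

**Lemma 2.** One can compute a number $M$, from $\mathcal R$ and $Q$, with the following property. For each node $w$, there is a set $G_w\subseteq I$ in $\mathcal D$ that meets every class of $\sim_w$, and a non-empty set $K_w$ of at most $M$ components such that restriction to $K_w$ is injective on $G_w$.

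*Proof.* We omit $w$. Let $p$ be the largest arity of a predicate. Call a pair $(y,y')\in I^2$ *inner* if $y$ and $y'$ agree on $\mathit{Out}$, and *outer* if they agree on $\mathit{In}$. For each of the two kinds, and each value of $(y|_{\mathit{Bd}},y'|_{\mathit{Bd}})$ realized by a pair of that kind, choose one such pair. Let $Y$ consist of $x$ and the chosen configurations, so that $|Y|\le1+4|Q|^{2p}$. Let $G$ be the least member of $\mathcal D$ that contains $Y$ and is closed under broadcasts sent from $\mathit{Bd}$. Then $G\subseteq I$.

Call two components $u,u'\notin\mathit{Bd}$ *alike* if

- they have equal states in each member of $Y$, and
- for all binary labels $c$ and all $v\in\mathit{Bd}$, $c(v,u)$ is a connector iff $c(v,u')$ is.

The configurations in which alike components have equal states form a member of $\mathcal D$. This set contains $Y$ and is closed under broadcasts from $\mathit{Bd}$, so it contains $G$. We let $K$ consist of $\mathit{Bd}$ and one component from each class of alike components. Restriction to $K$ is injective on $G$, and $|K|\le p+|Q|^{|Y|}2^{p|\mathcal L|}$.

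It remains to prove that $S=\{z\mid\exists g\in G\,.\,z\sim g\}$ equals $I$. We have $S\in\mathcal D$ and $x\in S\subseteq I$, so it suffices to show that $S$ is inductive. Let $z\sim g\in G$ and $z\to z'$.

Suppose first that the step is a broadcast $\varphi$ from $\mathit{Bd}$. Let $y\in I$ agree with $g$ on $\mathit{In}$ and with $z$ elsewhere. The sender has the same state in $z$, $g$ and $y$, and receivers cannot block, so $\varphi$ is enabled in all three. It acts on each component separately. Therefore $\varphi(y)\in I$ agrees with $\varphi(g)$ on $\mathit{In}\cup\mathit{Bd}$ and with $z'$ on $\mathit{Bd}\cup\mathit{Out}$. This shows $z'\sim\varphi(g)\in G$.

Otherwise $(z,z')$ is an inner or an outer pair, say inner. Let $(y,y')$ be the chosen inner pair with the same boundary values. Since $\sim$ is closed under $\mu$,

$$\mu(z,y,y')\sim\mu(g,y,y')\in G.$$

On $\mathit{Out}$ we have $y=y'$, so $\mu(z,y,y')=z=z'$ there. On $\mathit{Bd}$ we have $z=y$, so $\mu(z,y,y')=y'=z'$ there. By Lemma 1, $z'\sim\mu(z,y,y')$, hence $z'\in S$. For an outer pair, exchange $\mathit{In}$ and $\mathit{Out}$. ∎

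Let $\mathit{New}(w)$ be the tuple of components created at $w$. A *network* assigns to each node $w$, with children $w_1,\dots,w_\ell$, a relation $R_w\subseteq Q^M\times Q^{\mathit{New}(w)}\times(Q^M)^\ell$ from $\mathcal D$. It *accepts* a configuration $y$ if the nodes have a labeling $h$ by $Q^M$ such that

$$\big(h(w),\,y|_{\mathit{New}(w)},\,h(w_1),\dots,h(w_\ell)\big)\in R_w\quad\text{for every node }w.$$

The set accepted by any network belongs to $\mathcal D$.

**Lemma 3.** Some network accepts exactly $I$.

*Proof.* List $K_w$ with repetitions, to obtain an injective restriction map $\pi_w:G_w\to Q^M$. Let $R_w$ consist of the tuples

$$\big(\pi_w(g),\,z|_{\mathit{New}(w)},\,\pi_{w_1}(g_1),\dots,\pi_{w_\ell}(g_\ell)\big)$$

such that $z\sim_w g\in G_w$ and $z\sim_{w_i}g_i\in G_{w_i}$ for all $i$. This relation belongs to $\mathcal D$. Every $y\in I$ is accepted, by choosing at each node a member of $G_w$ equivalent to $y$.

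Conversely, let $y$ be accepted with labeling $h$. Then $h(w)=\pi_w(g_w)$ for a unique $g_w\in G_w$. We prove, from the leaves upwards, that some $z_w\sim_w g_w$ agrees with $y$ on $\mathit{In}(w)$.

The definition of $R_w$ gives $z\sim_w g_w$ that agrees with $y$ on $\mathit{New}(w)$ and satisfies $z\sim_{w_i}g_{w_i}\sim_{w_i}z_{w_i}$ for all $i$. For $i=1,\dots,\ell$ in turn, overwrite $z$ on $\mathit{In}(w_i)$ with $z_{w_i}$. The result is in $I$, by the definition of $\sim_{w_i}$. Moreover, $\mathit{In}(w_i)$ is contained in $\mathit{In}(w)$, and in $\mathit{Out}(w_j)$ for $j\ne i$. By Lemma 1, the classes of $z$ under $\sim_w$ and $\sim_{w_j}$ do not change. The final configuration is $z_w$. At the root, $\mathit{In}(w)=V$, so $y\in I$. ∎

We can now quantify over all inductive networks, as is done for traps in [3,4].

**Proposition 2.** If $\mathcal D$ has a Mal'tsev polymorphism, then $\mathit{Inv}$ is effectively definable for all rewriting systems and non-blocking protocols.

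*Proof.* The relations of a network have bounded arity, so they range over a finite set, computable by Proposition 1(3). A network is thus encoded by a tuple $\mathbf W$ of set variables, and acceptance by a formula $\mathit{Acc}(\mathbf W,\mathbf Y)$. Omitting $\mathbf U$, consider

$$\forall\mathbf W.\Big[\mathit{Acc}(\mathbf W,\mathbf X)\wedge\forall\mathbf Z,\mathbf Z'.\big(\mathit{Acc}(\mathbf W,\mathbf Z)\wedge\mathit{Step}(\mathbf Z,\mathbf Z')\to\mathit{Acc}(\mathbf W,\mathbf Z')\big)\Big]\to\mathit{Acc}(\mathbf W,\mathbf Y).$$

This defines an intersection of inductive members of $\mathcal D$ that contain $x$. By Lemma 3, one of them is $\mathit{Inv}(x)$. ∎

### 4.2 Cube Domains and Shallow Architectures

In this subsection, $\mathcal D$ has a $k$-cube polymorphism. We fix it, together with the parallelogram polymorphisms of Proposition 1(2). For $R\subseteq Q^V$ and $D\subseteq V$, let

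$$\mathit{fork}_D(R)=\{(y|_D,y'|_D)\mid y,y'\in R\text{ agree outside }D\}.$$

The next lemma is a form of the parallelogram property of Kearnes and Szendrei [16].

**Lemma 4.** Let $R$ be closed under the parallelogram operations. Let $z\in R$, and let $z'$ agree with $z$ outside $D$. If $(z|_D,z'|_D)\in\mathit{fork}_D(R)$ and $z'|_J\in R|_J$ whenever $|J|<k$, then $z'\in R$.

*Proof.* Let $y,y'$ witness the fork. We show $z'|_J\in R|_J$ by induction on $|J|$. If $J\subseteq D$, use $y'$. If $J$ is disjoint from $D$, use $z$. If $|J|<k$, use the hypothesis.

Otherwise choose distinct $v_1,\dots,v_k\in J$, the first $i$ outside $D$ and the others in $D$, with $0<i<k$. Let $t_j\in R$ agree with $z'$ on $J\setminus\{v_j\}$. The $(i,k-i)$-parallelogram operation maps $(y',y,z,t_1,\dots,t_k)$ to a member of $R$ that agrees with $z'$ on $J$. ∎

For words $u,u'$, write $u\approx_m u'$ if, for each letter, its numbers of occurrences in $u$ and $u'$ are either equal, or both at least $m$ and congruent modulo $m$. This equivalence is preserved by concatenation and by letter-to-letter maps.

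**Lemma 5.** Let $L=|Q|^{k-1}$ and let $m$ be a positive multiple of $L!$. Let $R\subseteq Q^n$ be closed under permutations of positions and under the cube and parallelogram operations. If $u\in R$, $u'\in Q^n$ and $u\approx_m u'$, then $u'\in R$.

*Proof.* Note that $m\ge L\ge k$. Suppose that $a\ne b$ both occur at least $m$ times in $u$. It suffices to show that we can turn $m$ occurrences of $a$ into $b$ and stay in $R$, since such changes and permutations lead from $u$ to $u'$.

Choose a set $H$ of $k-1$ positions carrying $b$ and a set $G$ of $m$ positions carrying $a$. Let $R_0$ consist of the members of $R$ that agree with $u$ outside $H\cup G$. By idempotence, $R_0$ is closed under the cube operation.

We claim that $\{a,b\}^G\subseteq R_0|_G$, by induction on the number of $b$'s. Words with fewer than $k$ of them are obtained by permuting $u$ within $H\cup G$. For any other word, select $k$ positions carrying $b$. Apply the cube operation to the words obtained by changing a non-empty subset of these positions to $a$.

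For each $j\in[0,L]$, choose a member of $R_0$ whose restriction to $G$ is $b^ja^{m-j}$. Two of them, with indices $j<j'$, agree on $H$. Put $d=j'-j$, which divides $m$. By symmetry, $(a^d,b^d)\in\mathit{fork}_D(R)$ for every set $D$ of $d$ positions.

Now let $z\in R$ contain at least $k-1$ letters $b$, and obtain $z'$ by turning $d$ letters $a$ into $b$. Every restriction of $z'$ to fewer than $k$ positions is a restriction of a permutation of $z$. So $z'\in R$, by Lemma 4. Starting from $u$, we repeat this $m/d$ times. ∎

We first apply the lemma to forests. CMSO is monadic second-order logic with predicates for the size of a set modulo a constant. A *forest system* consists of a finite alphabet, a state set $Q=A^r$, and a CMSO formula that defines a step relation on the configurations of each labeled unordered forest. Roots count as siblings. Given a configuration $x$, *twins* are sibling leaves with the same label and the same state in $x$.

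We use a standard consequence of the compositionality of CMSO [9]. For each CMSO sentence on forests, one can compute $m$ such that its truth is unchanged when a set of sibling leaves is replaced by another whose word of labels is $\approx_m$-equivalent. Choose such an $m$ for the step formula, viewing its two configurations as part of the labels. We may take $m$ to be a multiple of $L!$. Put $N=2m|Q|^{k+3}$ and write $\approx$ for $\approx_m$.

**Lemma 6.** Let $(F,x)$ and $(F',x')$ be forests with configurations that differ only in the size of one set of twins, called $K$ in $F$ and $K'$ in $F'$. Suppose that $|K|,|K'|\ge N$ and that these sizes differ by $m$. Let $s$ assign states to the other nodes, and let $u\in Q^K$ and $u'\in Q^{K'}$ satisfy $u\approx u'$. Then $(s,u)\in\mathit{Inv}(x)$ iff $(s,u')\in\mathit{Inv}(x')$.

*Proof.* The set $R=\mathit{Inv}(x)$ is closed under permutations of $K$, because they preserve $x$, the steps and $\mathcal D$. For fixed $s$, the set $\{u\mid(s,u)\in R\}$ is closed under idempotent polymorphisms, so Lemma 5 applies to it. Let

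$$R'=\{(s,u')\mid u'\in Q^{K'}\text{ and }(s,u)\in R\text{ for some }u\approx u'\}.$$

Then $(s,u)\in R\iff(s,u')\in R'$ whenever $u\approx u'$, and $x'\in R'$. We prove that $R'$ is inductive and belongs to $\mathcal D$. This gives $\mathit{Inv}(x')\subseteq R'$, hence one implication of the lemma. The other follows by exchanging the forests.

A word of length at least $2m|\Sigma|$ over an alphabet $\Sigma$ has a letter that occurs at least $2m$ times. Inserting or deleting $m$ copies of this letter gives an equivalent word. We call this *resizing*.

*Steps.* Let $(s,u')\in R'$ and $(s,u')\to(t,v')$. Read $(u',v')$ as a word over $Q^2$ and resize it to a word $(u,v)$ of length $|K|$. Then $(s,u)\in R$, and $(s,u)\to(t,v)$ by the choice of $m$. So $(t,v)\in R$ and $(t,v')\in R'$.

*Parallelogram operations.* Given $k+3$ members of $R'$, read their restrictions to $K'$ as one word over $Q^{k+3}$ and resize it. We obtain $k+3$ members of $R$. Their image under the operation lies in $R$ and is equivalent to the original image, which therefore lies in $R'$. Thus Lemma 4 applies to $R'$.

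*Arbitrary polymorphisms.* Let $D\subseteq K'$ have two elements, and let $J$ be a set of fewer than $k$ nodes. By resizing the part of $K'$ outside $D$, or outside $J$, we see that $\mathit{fork}_D(R')$ and $R'|_J$ equal the corresponding relations of $R$. So they belong to $\mathcal D$.

Let $f$ be a polymorphism and $z_1,\dots,z_n\in R'$. Fix a block of $2m$ nodes of $K'$, and permute each $z_i$ within $K'$ to a configuration $z_i^*\in R'$ that is constant on this block. Changing the size of the block by $|K|-|K'|$ turns all $z_i^*$ into members of $R$. Applying $f$ in $R$ shows that $f(z_1^*,\dots,z_n^*)\in R'$.

Now undo the permutations, one transposition in one argument at a time. Each transposition changes the value of $f$ from some $z\in R'$ to some $z'$ that agrees with $z$ outside a two-element set $D$. Since $f$ preserves $\mathit{fork}_D(R')$ and each $R'|_J$, Lemma 4 gives $z'\in R'$. Hence $f(z_1,\dots,z_n)\in R'$, and $R'\in\mathcal D$ by Proposition 1(1). ∎

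**Lemma 7.** Given a forest system and $d\ge1$, one can compute a CMSO formula that expresses $y\in\mathit{Inv}(x)$ on forests with at most $d$ levels.

*Proof.* We use induction on $d$, for all forest systems at once. Given $(F,x,y)$, consider each maximal set $K$ of twins on level $d$ with $|K|\ge N+m$. Keep only a subset $K'$ with $N\le|K'|<N+m$ and $y|_{K'}\approx y|_K$. Such subsets exist, by resizing, and a CMSO formula can guess them. Let $(F',x',y')$ be the result. Deleting $m$ nodes with equal states at a time, Lemma 6 gives

$$y\in\mathit{Inv}(x)\iff y'\in\mathit{Inv}(x').$$

In $F'$, each set of siblings on level $d$ has at most $b$ elements, for a computable $b$. If $d=1$, this leaves finitely many cases, each decidable by Proposition 1(3).

If $d>1$, guess distinct numbers in $[1,b]$ for the children of each node on level $d-1$. Remove these children and record their numbers and labels in the label of the parent. Use $Q^{b+1}$ as the new state set: slot $0$ holds the state of the node, slot $i$ holds the state of child $i$, and unused slots repeat slot $0$.

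This encoding $e$ only rearranges and duplicates coordinates, so images and preimages under $e$ preserve membership in $\mathcal D$. The steps $e(z)\to e(z')$, for $z\to z'$, are CMSO-definable on the smaller forest, by representing each set variable with $b+1$ set variables. We obtain a forest system, independent of $F$, in which $\mathit{Inv}(e(x'))=e(\mathit{Inv}(x'))$. The induction hypothesis gives a formula for it. We translate this formula back to $F$, where the smaller forest, its labels and its configurations are definable from the guesses. ∎

**Proposition 3.** If $\mathcal D$ has a cube polymorphism, then $\mathit{Inv}$ is effectively definable for all shallow rewriting systems and all protocols.

*Proof.* Find $d$ such that no instance has a simple path with more than $d$ vertices, by testing $d=1,2,\dots$ in WSκS. Depth-first search then assigns levels in $[1,d]$ to the components, with two properties. Each component on a level $i>1$ has exactly one neighbour on level $i-1$, its parent. Each edge joins a component to one of its ancestors. A WSκS formula can guess an assignment with these properties.

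The participants of a connector lie on one branch of the resulting forest. Record the connector at its deepest participant, by its label and the levels of its participants. The architecture, and hence the step relation, is first-order definable in this labeled forest. We apply Lemma 7. The resulting formula translates to WSκS, where modular counting is expressible using the lexicographic order of the tree. ∎

### 4.3 The Undecidable Cases

Let $\mathcal D^c$ be the domain generated by $\mathcal D$ and all singletons $\{a\}$. Its polymorphisms are the idempotent polymorphisms of $\mathcal D$. So it has a Mal'tsev or cube polymorphism exactly when $\mathcal D$ does.

**Lemma 8.** Inference for $\mathcal D^c$ reduces to inference for $\mathcal D$. The reduction keeps the rewriting system, preserves the reachability of targets, and maps rendez-vous protocols to rendez-vous protocols.

*Proof.* Let $\iota$ be a tuple listing $A$. Give each component $|A|$ new registers that never change. Require them to hold $\iota$ in the participants of a rendez-vous, in the sender of a broadcast, and everywhere in sources and targets. Write $\hat y$ for the configuration $y$ extended with $\iota$ in every component.

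If $J\in\mathcal D$ is inductive for the new protocol, then $\{y\mid\hat y\in J\}$ is inductive for the old one and belongs to $\mathcal D^c$.

Conversely, let $J\in\mathcal D^c$ be non-empty and inductive, and let $\hat J$ be the least member of $\mathcal D$ containing all $\hat y$ with $y\in J$. In a member $f(\hat y_1,\dots,\hat y_s)$ of $\hat J$, the new registers of every component hold $f(\iota,\dots,\iota)$. If this is not $\iota$, the configuration has no successor and is not a target. Otherwise $f$ is idempotent, and the configuration is $\hat y$ for $y=f(y_1,\dots,y_s)\in J$. So $\hat J$ is inductive, and contains a target only if $J$ does. ∎

In the next three proofs, we may therefore assume that $\mathcal D$ contains all singletons.

**Proposition 4.** If $\mathcal D$ has no Mal'tsev polymorphism, then inference is undecidable for rendez-vous protocols on every fixed deep rewriting system.

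*Proof.* We first find in $\mathcal D$ a relation that behaves like mutual exclusion. We then simulate a counter machine so that pairwise exclusions suffice to track its run.

*Bits.* Let $\mathbf 0,\mathbf 1\in A^{A\times A}$ be the tables of the two binary projections. Let $\mathit{Bit}$ be the least member of $\mathcal D$ containing $\mathbf 0$ and $\mathbf 1$. Let $\mathit{Nand}$ be the least member containing $(\mathbf 0,\mathbf 0)$, $(\mathbf 0,\mathbf 1)$ and $(\mathbf 1,\mathbf 0)$. It is symmetric, and consists of the pairs $(f(\mathbf 0,\mathbf 0,\mathbf 1),f(\mathbf 0,\mathbf 1,\mathbf 0))$ for ternary polymorphisms $f$.

If $(\mathbf 1,\mathbf 1)\in\mathit{Nand}$, then some $f$ satisfies $f(a,a,b)=f(a,b,a)=b$, and $(a,b,c)\mapsto f(b,a,c)$ is a Mal'tsev polymorphism. Hence $(\mathbf 1,\mathbf 1)\notin\mathit{Nand}$. Taking $f$ independent of its last argument, idempotence gives $\{\mathbf 0\}\times\mathit{Bit}\subseteq\mathit{Nand}$. Below, a *bit* is a block of $|A|^2$ registers.

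*The machine.* Take a deterministic two-counter machine, started with empty counters. By inserting idle instructions, we partition its states into $S_0,\dots,S_3$, with indices modulo 4. An instruction in $S_i$ accesses only counter $i\bmod2$ and leads to $S_{i+1}$. Let $(q_t,n_t^0,n_t^1)$ be the configuration at time $t$, with $q_0\in S_0$. Let $q_{-1}\in S_3$ be a fresh non-halting state.

*The system.* The graphs of the instances have bounded treewidth, since the variables at each node of a rewriting tree form a bag. So they exclude some complete bipartite graph as a subgraph. By [14], graphs that exclude a fixed complete bipartite subgraph and have arbitrarily long paths also have arbitrarily long induced paths.

A source selects an induced path with at least two components, numbered $0,1,\dots$ from one end. Read-only registers record whether a component is on the path, its position modulo 3, and whether it has position 0. Such markings are WSκS-definable. Since the path is induced, two marked participants of a connector are consecutive, and their marks tell which comes first. A rendez-vous protocol can thus act on one position, or on two consecutive positions, and leave everything else unchanged.

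For each machine state $s$, position $p$ has bits $H_0(p,s)$, $H_1(p,s)$ and $C(p,s)$. These three *families* represent two *heads* and a *courier*, each with a position $p$ and a memory $s$. In a source, $H_0(0,q_{-1})$, $H_1(0,q_0)$ and $C(0,q_0)$ are $\mathbf 1$, and all other bits are $\mathbf 0$.

A *move* $\mathit{pre}\to\mathit{post}$ requires the bits of $\mathit{pre}$ to be $\mathbf 1$, sets them to $\mathbf 0$, and sets the bits of $\mathit{post}$ to $\mathbf 1$. The moves are

$$\{C(p,q)\}\to\{C(p\pm1,q)\},\qquad\{H_j(p,s),C(p,q)\}\to\{H_j(p',q'),C(p,q')\}.$$

In the second move, $q\in S_i$, $s\in S_{i-1}$ and $j=i\bmod2$, and the instruction at $q$ takes the counter value $p$ to $p'$ and leads to $q'$. A configuration is a target if one bit of each head is $\mathbf 1$ and one of these two bits has the halting state as its memory.

If the machine halts, a target is reachable on a long enough path. Suppose that it does not halt. For each source, we construct an invariant in $\mathcal D$ without targets.

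*Conflicts.* For $t\ge0$ and $j=t\bmod2$, let

$$P_t=\{H_j(n_t^j,q_{t-1}),\;H_{1-j}(n_t^{1-j},q_t)\}.$$

Two distinct bits on the path *conflict* in the following cases:

1. they belong to the same family;
2. they are $H_j(p,s)$ and $C(p',q)$, where $q\in S_i$, $j\ne i\bmod2$ and $s\ne q$;
3. they belong to different heads and do not form a pair $P_t$.

No set $\mathit{post}$ contains a conflict. We claim that, for every move, a bit $b\notin\mathit{pre}\cup\mathit{post}$ that conflicts with no bit of $\mathit{pre}$ conflicts with no bit of $\mathit{post}$. This is the closure condition of the structural concurrency relation of a Petri net [17].

For the first move, $b$ is a head bit by case 1, and case 2 ignores positions. For the second move, case 1 forces $b$ to belong to head $1-j$, and case 2 forces its memory to be $q$. By case 3, $\{H_j(p,s),b\}=P_t$ for some $t$, so $\{s,q\}=\{q_{t-1},q_t\}$. Since $s\in S_{i-1}$ and $q\in S_i$, with indices modulo 4, we must have $q=q_t$. Then $j=t\bmod2$ and $p=n_t^j$, hence $\{H_j(p',q'),b\}=P_{t+1}$. Finally, case 2 does not apply to $b$ and $C(p,q')$, because $q'\in S_{i+1}$. This proves the claim.

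*The invariant.* Let $J\in\mathcal D$ be the conjunction of the following constraints:

- the read-only registers and the components off the path keep their source values;
- every bit lies in $\mathit{Bit}$;
- every conflicting pair lies in $\mathit{Nand}$.

The set $J$ contains the source. It contains no target, because no $P_t$ mentions the halting state.

Consider a move from $z\in J$ and a conflicting pair. If one of its bits is in $\mathit{pre}$, that bit becomes $\mathbf 0$ and the constraint holds. If neither bit is in $\mathit{pre}\cup\mathit{post}$, nothing changes. Otherwise one bit is in $\mathit{post}$ and the other, $b$, is outside $\mathit{pre}\cup\mathit{post}$. By the claim, $b$ conflicts with a bit of $\mathit{pre}$, which is $\mathbf 1$ in $z$. So $(\mathbf 1,z(b))\in\mathit{Nand}$, as required. Thus $J$ is inductive, and the answer is positive iff the machine does not halt. ∎

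**Proposition 5.** If $\mathcal D$ has no cube polymorphism, then inference is undecidable for rendez-vous protocols on a fixed shallow rewriting system.

*Proof.* We first show that such a domain can express exact reachability. Take $B_1\subsetneq B$ from Proposition 1(4), and choose $1\in B_1$ and $0\in B\setminus B_1$. Given a rendez-vous protocol over any finite set $Q_0$, use one register for each state. Encode $q$ by $1$ in register $q$ and $0$ elsewhere, and encode transitions, sources and targets accordingly. For a source $x$, let

$$J=\{z\in B^{V\times Q_0}\mid\text{some }y\text{ reachable from }x\text{ has }z(v,y(v))\in B_1\text{ for all }v\}.$$

Membership in $J$ is monotone in the set of registers with values in $B_1$. So $J$ is a conjunction of constraints of the form "this register is in $B$" and "one of these registers is in $B_1$", and belongs to $\mathcal D$.

If a transition is enabled in $z\in J$, its participants carry exact codes, which must be the codes of their states in the witness $y$. The transition is therefore enabled in $y$, and the successor of $y$ witnesses the successor of $z$. So $J$ is inductive. It contains the code of a configuration iff that configuration is reachable. Hence the answer to the inference problem is positive iff no target is reachable.

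It remains to show that reachability is undecidable on a shallow family. We adapt a construction for Petri nets with names [22]. Take a rewriting system generating all trees with a root, any number of middle components, and any number of leaves below each of them.

The root runs a two-counter machine that empties its counters before halting. Each counter is assigned to one *active* middle component, and its value is the number of leaves of that component in state *on*. Initially all leaves are *off*, and the root starts by activating two middle components. To change a counter, the root sends a request to the active component, which switches one leaf and acknowledges. To take the zero branch of a test, the root retires that component forever and activates an unused one.

A target has the root in the halting state and all leaves *off*. A wrong zero branch leaves some leaf *on* forever. So a target is reachable in some instance iff the machine halts. ∎

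**Proposition 6.** For every domain, inference is undecidable for arbitrary protocols on the rewriting system (1)–(3).

*Proof.* Take an instance $(u_i,w_i)_i$ of Post's correspondence problem. Write each pair on two tracks, padding the shorter word with blanks. In a source, read-only registers of the stages spell a non-empty sequence of padded pairs followed by $(\#,\#)$, and flag the first stage. Without the blanks, the tracks spell words $u\#$ and $w\#$.

On each track, a stage has variables $\mathit{in}$, $\mathit{val}$ and $\mathit{out}$, each able to hold a letter. All of them initially hold $\#$. There are three kinds of transitions.

- A rendez-vous on $\mathit{next}(v,v')$ writes an arbitrary common value to $\mathit{out}(v)$ and $\mathit{in}(v')$ on one track.
- A rendez-vous between the controller and the first stage writes an arbitrary common value to the two $\mathit{in}$ variables of that stage.
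- A blocking broadcast from the controller acts on both tracks of all stages. It requires $\mathit{out}=\mathit{in}$ at blanks and $\mathit{out}=\mathit{val}$ at letters other than $\#$. It sets $\mathit{val}:=\mathit{in}$ at all non-blank positions.

The broadcast shifts the values along the non-blank positions of each track, and the same value enters both tracks. A target is a configuration in which each non-blank position has its own letter in $\mathit{val}$. If $u=w$, a target is reached by shifting in the reverse of $u\#$.

Consider the conjunction of the following constraints:

- the read-only registers keep their source values;
- $\mathit{out}(v)=\mathit{in}(v')$ on each track, for each connector $\mathit{next}(v,v')$;
- the two $\mathit{in}$ variables of the first stage are equal;
- the $j$-th non-blank positions of the two tracks have equal $\mathit{val}$, whenever both exist.

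It belongs to $\mathcal D$, holds in the source and is inductive. If $u\ne w$, then $u\#$ and $w\#$ differ at a position present in both, so the conjunction excludes all targets. The answer is thus positive iff the correspondence problem has no solution. ∎

Together, these results give the classification.

**Theorem 1.** Let $\mathcal D$ be a domain over a finite set with at least two elements.

1. For non-blocking protocols and arbitrary rewriting systems, inference is decidable iff $\mathcal D$ has a Mal'tsev polymorphism. Without one, it is undecidable already for rendez-vous protocols on each fixed deep rewriting system.
2. For arbitrary protocols and shallow rewriting systems, inference is decidable iff $\mathcal D$ has a cube polymorphism. Without one, it is undecidable already for rendez-vous protocols on one fixed shallow rewriting system.
3. For arbitrary protocols and arbitrary rewriting systems, inference is undecidable.

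In the decidable cases, $\mathit{Inv}$ is effectively definable in WSκS. In each undecidable case, there is an input with a positive answer for which no WSκS formula defines separating inductive invariants, inside or outside $\mathcal D$.

*Proof.* Point 1 follows from Propositions 2 and 4, and point 2 from Propositions 3 and 5, using formula (4). Point 3 is Proposition 6.

For the last claim, one can decide whether a given formula $\Phi(\mathbf U,\mathbf X,\mathbf Y)$ defines, for every instance and source, an inductive set that contains the source and no target. In the negative inputs produced by our reductions, a target is actually reachable, so no such formula exists. If every positive input had one, enumerating formulae would semi-decide non-halting, or the unsolvability of Post's problem. This is impossible. ∎

## 5 Examples of Domains

The table applies Theorem 1 to some familiar domains. The third column concerns shallow rewriting systems and arbitrary protocols. The fourth concerns arbitrary rewriting systems and non-blocking protocols.

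| Domain generated by | Polymorphism | Shallow | Arbitrary |
|---|---|---|---|
| linear equations modulo a fixed $q$ | $a-b+c$ | decidable | decidable |
| cosets of subgroups of powers of a finite group | $ab^{-1}c$ | decidable | decidable |
| Cartesian products | discriminator | decidable | decidable |
| Boolean clauses with two literals | majority | decidable | undecidable |
| negative Boolean clauses with $\ell\ge2$ literals, $\ell$ fixed | at least $\ell$ out of $\ell+1$ | decidable | undecidable |
| Horn clauses | no cube operation | undecidable | undecidable |

The first three operations are Mal'tsev operations. The next two return $b$ whenever all arguments but one equal $b$, so they become cube operations after adding unused arguments. Their domains contain the relation $\neg a\vee\neg b$, which no Mal'tsev operation preserves. Horn clauses define $\{0,1\}^k\setminus\{1^k\}$ for every $k$, and no $k$-cube operation preserves this relation.

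The table also distinguishes the two kinds of invariants used in [4]. By Example 1, traps are subsumed by backward inference in the domain of the third row. By contrast, a 1-invariant states that exactly one of several bits is set, and such a constraint on three bits projects to $\neg a\vee\neg b$. Every domain containing these constraints therefore has an undecidable inference problem on deep families. The method of [4] avoids this by requiring each 1-invariant to be inductive on its own.

## 6 Conclusions and Future Work

For relational clones over a finite set, two algebraic conditions determine whether invariants of inductively defined systems can be inferred. A Mal'tsev polymorphism is necessary and sufficient for arbitrary definitions with non-blocking communication, and a cube polymorphism for shallow definitions. In these cases, separate proofs for the individual instances can always be replaced by a single WSκS invariant.

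We have not determined the complexity of the decidable cases. The formulae constructed here are large, and an implementation would need smaller interfaces than those of Lemma 2. The classification also leaves out classes of invariants that lack equality or are not closed under conjunction and projection. Proposition 6 depends on equalities between distant components, so such classes are the natural candidates for handling blocking broadcast on deep architectures.
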